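# Does Any Number of Traces Suffice? Limiting Key Ranks of Calibrated Support Vector Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profiled side-channel attacks based on support vector classifiers (SVCs) train one machine for each pair of classes, calibrate it with a sigmoid, couple the results into class probabilities, and accumulate their logarithms. Recent PAC bounds count the traces such an attack needs, provided that the learned score favors the correct key. We ask whether enough profiling guarantees this premise, and show that it does not. There is a fixed log-concave additive noise on nine time samples for which, depending on the leakage function, the attack on an AES key byte converges to any prescribed ordering of the 256 keys in which the correct key is not last. The guessing entropy can therefore converge to 255, although every pairwise classifier becomes Bayes-optimal and exactly calibrated and the perceived information is positive. For weak leakage, we prove that the attack is sound for all key sizes exactly when an explicit vector field is monotone. Symmetric log-concave noise satisfies this condition. Bivariate Gaussian templates with class-dependent variances violate it and can force a rank of at least 128. The results hold for every smooth, symmetric, regular coupling rule. Finally, the same machines satisfy a PAC key-recovery guarantee once calibration and coupling are replaced by voting.

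**Keywords:** Side-Channel Analysis · Support Vector Classifiers · Calibration · Pairwise Coupling · Key Rank.

## 1 Introduction

A profiled side-channel attack learns a leakage model from labeled traces and uses it to score key hypotheses. The model is called sound if the attack recovers the key when given unlimited attack traces [1]. Soundness precedes any question of trace complexity: when a wrong key has the larger expected score, further measurements only make the wrong answer more certain.

SVCs are among the earliest learning methods used in side-channel analysis (SCA) [2, 3]. Since the attack accumulates log probabilities, the classifier outputs must first be converted. The standard conversion, implemented in LIBSVM [4], applies Platt's sigmoid to each one-vs-one machine [5] and combines the results by pairwise coupling [6, 7].

Nouraniboosjin and Ganji [8] recently gave Probably Approximately Correct (PAC) guarantees for this pipeline. They bound key rank in terms of the expected score margins, and bound the margins in terms of the excess log loss. The latter bound contains an estimation term, which vanishes with the profiling budget, and approximation and algorithmic terms, which are left as parameters. Their analysis therefore does not determine whether the margins eventually become positive.

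Existing learning theory does not settle this either. The hinge risk is minimized by the Bayes decision, not by the posterior [9, 10], and calibrated binary models can combine into a poorly calibrated multiclass model [11]. However, inaccurate probabilities need not harm an attack. Ito, Ueno, and Homma show that the cross-entropy of a model can be increased arbitrarily without changing its success rate [12]. What matters is whether the errors reverse a comparison between expected key scores. To our knowledge, this has not been studied for calibrated SVCs. We therefore ask: *with unlimited profiling and attack data, which key rankings can this attack produce?*

**Our approach.** We first identify the limit of the pipeline, allowing a fixed cost parameter and a data-dependent bandwidth as in the implementation of [8]. Each machine converges to a hard decision, and calibration attaches a weight to that decision. We then expand the key scores for weak leakage. To leading order, all coupling rules agree, and the scores are governed by one vector field. This field is a subgradient of a convex function, multiplied by a factor that records how unevenly a decision boundary splits the traces. A constant factor gives soundness, whereas a varying factor can reorder the keys almost arbitrarily.

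**Our contributions.** Table 1 summarizes the results.

- We characterize soundness under weak leakage by a monotonicity condition (Theorem 3). It holds for univariate or symmetric log-concave noise.
- We show that the attack can fail for Gaussian templates with two time samples, and we classify bivariate asymmetric Laplace noise completely (Theorem 4).
- We determine all strict rankings attainable under weak leakage. The only restriction is that the correct key is not last (Theorem 5).
- We prove a key-recovery guarantee for uncalibrated voting in terms of the excess hinge risk, which does vanish with the profiling budget (Theorem 6).

## 2 Background

**Notation.** The key space is $\mathcal K=\mathbb F_2^n$, with $n\ge4$ and $M=2^n$. The plaintext $P$ is uniform, and the target is $\mathrm{SBox}(P\oplus k^\star)$ for a bijective S-box. We name each class by its S-box input and translate keys and plaintexts so that $k^\star=0$. Hypothesis $k$ then assigns the class $z\oplus k$ to a trace of class $z$. Such a trace has density $p_z$ on $\mathbb R^d$, and $p_z(A)$ denotes the probability of a set $A$. The $N_p$ profiling examples and $N_a$ attack examples are independent and identically distributed.

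### 2.1 Key Scores and Key Rank

For a learned predictor $\widehat\eta$ and a floor $0<\tau<1/M$, the score of $k$ is

$$\widehat S(k)=\frac1{N_a}\sum_{i=1}^{N_a}\psi_\tau\big(\widehat\eta_{P_i\oplus k}(X_i)\big),\qquad \psi_\tau(x)=\log\max\{x,\tau\}.$$

The rank is $R=1+\#\{k\ne0:\widehat S(k)\ge\widehat S(0)\}$, and the guessing entropy (GE) is $\mathbb E[R]$. The perceived information of a predictor is $\log M$ minus its expected log loss [13]. In every example below the class distributions are distinct, so the maximum-likelihood attack recovers the key.

### 2.2 The Calibrated SVC Attack

The pipeline has three stages. We assume that its optimization problems are solved exactly.

**Training.** For each pair $\{a,b\}$, the $\ell$ traces of these classes receive labels $y=1$ and $y=-1$, respectively. The machine $\widehat f_{ab}=w+w_0$ minimizes

$$\frac1\ell\sum_{i=1}^\ell\big(1-y_if(x_i)\big)_++\frac{\|w\|_\Gamma^2}{2C\ell}.\tag{1}$$

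Here $C>0$ is fixed, $w_0\in\mathbb R$, and $\|\cdot\|_\Gamma$ is the norm in the reproducing kernel Hilbert space (RKHS) of $\exp(-(x-x')^\top\Gamma(x-x'))$. The diagonal matrix $\Gamma$ may depend on all profiling data, provided that its diagonal entries lie in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$ with probability tending to one. This covers standardization followed by selection from a finite bandwidth grid. The feature selector of [8] retains 200 samples, so it is inactive in our counterexamples and we omit it.

**Calibration.** A sigmoid $\widehat r_{ab}=1/(1+e^{-(A\widehat f_{ab}+A')})$ is fitted by logistic regression on cross-validated decision values, with Platt's smoothed targets [4, 5]. There is a fixed number of nearly equal folds, assigned independently of the data. We set $\widehat r_{ba}=1-\widehat r_{ab}$.

**Coupling.** The predictor is $\widehat\eta(x)=\Psi(\widehat r(x))$. The rule $\Psi$ may be any continuous map from arrays with entries in $(0,1)$ and $r_{ab}+r_{ba}=1$ to probability vectors, subject to three conditions:

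- It commutes with relabeling the classes.
- It is differentiable at $r\equiv1/2$.
- It is regular in the sense of [14], meaning that it returns $\pi$ whenever $r_{ab}=\pi_a/(\pi_a+\pi_b)$ for all pairs.

The rule used in [4, 8] minimizes $\sum_{a\ne b}(r_{ba}\pi_a-r_{ab}\pi_b)^2$ subject to $\sum_a\pi_a=1$, and its minimizer is nonnegative [7]. A nonzero null vector of this form has coordinates of one sign, so the form is positive definite on $\sum_a\pi_a=0$. The minimizer is thus a smooth function of $r$, and all three conditions hold.

## 3 The Attack with Unlimited Profiling

Throughout this section, the densities are positive and $p_a\ne p_b$ almost everywhere for $a\ne b$.

### 3.1 The Limiting Predictor

Let $A_{ab}=\{p_a>p_b\}$, and define

$$r_{ab}(x)=\frac{p_a(A)}{p_a(A)+p_b(A)},\qquad\text{where }A\in\{A_{ab},A_{ab}^c\}\text{ contains }x.\tag{2}$$

This is the exact probability of class $a$ against class $b$ given the Bayes decision, and it exceeds $1/2$ precisely on $A_{ab}$. Each pairwise predictor is therefore both calibrated and Bayes-optimal as a classifier. Put

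$$\bar\eta=\Psi(r),\qquad S(k)=\frac1M\sum_z\int\psi_\tau(\bar\eta_{z\oplus k})\,p_z .$$

**Theorem 1 (Limit of the pipeline).** *As $N_p,N_a\to\infty$ at arbitrary relative rates, $\widehat S(k)\to S(k)$ in probability for every $k$. In particular, every strict inequality between the values $S(k)$ holds for the attack scores with probability tending to one.*

Convergence of SVCs to the Bayes decision is classical for slowly decreasing regularization [10, 15]. A fixed $C$ corresponds to regularization of order $1/\ell$, and our kernel depends on the data, so we include a proof.

### 3.2 Convergence at a Fixed Cost Parameter

Fix $a\ne b$ and write $h=\operatorname{sign}(p_a-p_b)$. The hinge risk and its minimum are

$$\mathcal R(f)=\frac12\int\big[(1-f)_+p_a+(1+f)_+p_b\big],\qquad \mathcal R(h)=1-\mathrm{TV}(p_a,p_b).$$

Let $\mathcal H$ be the RKHS of $\kappa(x,x')=1+e^{-\gamma_+|x-x'|^2}$. For a constant $B$, let

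$$\mathcal F_\ell=\{f\in\mathcal H:\|f\|_{\mathcal H}\le B\sqrt\ell,\ \mathcal R(f)\le3\}.$$

**Lemma 1 (Uniform convergence).** *For every loss that is Lipschitz in $f(x)$, the difference between its average over $\ell$ examples and its expectation tends to zero in probability, uniformly over $\mathcal F_\ell$.*

*Proof.* By symmetrization and contraction [16, Chapters 4 and 6], it suffices to show that $\mathbb E\sup_{f\in\mathcal F_\ell}|\ell^{-1}\sum_i\sigma_if(X_i)|\to0$ for independent uniform signs $\sigma_i$.

Let $\nu=\min\{p_a,p_b\}$. Every $f\in\mathcal F_\ell$ satisfies $\int|f|\nu\le2\mathcal R(f)\le6$. The elements $\int\kappa(x,\cdot)\zeta(x)\nu(x)\,dx$, with $\zeta$ bounded, form a dense subspace of $\mathcal H$, because a function orthogonal to all of them vanishes. Choose an orthonormal basis $(\phi_j)$ from this subspace. Then $|\langle f,\phi_j\rangle|\le c_j$ on $\mathcal F_\ell$, with $c_j$ independent of $\ell$.

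Split $f$ after the first $j_0$ basis elements and apply Cauchy–Schwarz to the remainder. The expected supremum is at most

$$\sqrt{\frac2\ell}\sum_{j\le j_0}c_j+B\Big(\sum_{j>j_0}\mathbb E\,\phi_j(X)^2\Big)^{1/2}.$$

Since $\sum_j\phi_j(x)^2=2$, letting $\ell\to\infty$ and then $j_0\to\infty$ proves the claim. ∎

*Proof of Theorem 1.* We treat the stages in order.

*Hinge risk.* Comparing with $f=0$ in (1) gives $\|w\|_\Gamma^2\le2C\ell$. When both labels occur, optimality also gives $|w_0|\le1+\|w\|_\infty$. The Fourier formula for Gaussian RKHS norms yields

$$\|w\|_{\Gamma'}^2\le(\det\Gamma'/\det\Gamma)^{1/2}\|w\|_\Gamma^2\qquad\text{for }\Gamma\le\Gamma'.$$

Hence $\|\widehat f_{ab}\|_{\mathcal H}\le B\sqrt\ell$ for a suitable $B$, with probability tending to one.

Fix $0<\varepsilon<1$. A Gaussian RKHS is dense in $L^1$ of any probability measure on $\mathbb R^d$ [15, Theorem 4.63], so the space with parameter $\gamma_-$ contains an $f_0$ with $\mathcal R(f_0)\le\mathcal R(h)+\varepsilon$. Its penalty in (1) is $O(1/\ell)$. Thus both $f_0$ and $\widehat f_{ab}$ have empirical risk at most $\mathcal R(h)+\varepsilon+o_{\mathbb P}(1)$.

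If $\mathcal R(\widehat f_{ab})>\mathcal R(h)+2\varepsilon$, the segment between these functions contains an element of $\mathcal F_\ell$ with risk exactly $\mathcal R(h)+2\varepsilon$. By convexity, it obeys the same empirical bound. Lemma 1 shows that this event has vanishing probability. Therefore

$$\mathcal R(\widehat f_{ab})\to\mathcal R(h)\quad\text{in probability}.\tag{3}$$

The same argument applies to the cross-validation machines. Checking the three linear pieces of the integrand gives

$$\mathcal R(f)-\mathcal R(h)\ge\frac12\int\min\{p_a,p_b,|p_a-p_b|\}\,|f-h|,$$

so all these machines converge to $h$ in measure.

*Calibration.* Along any sequence with $\mathcal R(f)\to\mathcal R(h)$, the nonnegative hinge losses converge in measure and their means converge. They are therefore uniformly integrable. For fixed $A>0$ and $A'$,

$$\log\big(1+e^{-y(Af+A')}\big)\le\log2+|A'|+A(1-yf)_+,$$

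so the expected logistic losses converge as well.

Now apply Lemma 1 to each fold. Platt's targets differ from $0$ and $1$ by $O_{\mathbb P}(1/\ell)$, and the decision values are $O_{\mathbb P}(\sqrt\ell)$, so smoothing has a vanishing effect. The calibration objective thus converges in probability, pointwise on $A>0$, to $\mathbb E\log(1+e^{-Y(Ah(X)+A')})$.

Since $h$ takes two values, this function has a unique minimizer, which reproduces (2) and has $A>0$. If random convex functions converge pointwise in probability on an open convex set, and the limit has a unique minimizer there, then their minimizers converge to it [17, Appendix II]. Hence $\widehat r_{ab}\to r_{ab}$ in measure, in probability.

*Scores.* The map $\psi_\tau\circ\Psi$ is bounded and continuous, and all class distributions are mutually absolutely continuous. The conditional mean of $\widehat S(k)$ given the profiling sample therefore tends to $S(k)$. Its conditional variance is at most $\log^2(1/\tau)/N_a$. ∎

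## 4 Key Scores under Weak Leakage

Theorem 1 reduces the question to the ordering of the numbers $S(k)$. We now compute them when the class distributions are close to one another.

### 4.1 Leakage Model

**Definition 1 (Leakage family).** *A leakage family consists of positive densities $q_\theta$, for $\theta$ near $0\in\mathbb R^D$, and a function $s:\mathbb R^d\to\mathbb R^D$ such that*

$$\|q_\theta-(1+\langle\theta,s\rangle)q_0\|_1=o(|\theta|).\tag{4}$$

*Under $q_0$, we require $L=\mathbb E|s|^2<\infty$ and $\Pr[s=0]=0$. A vector $u$ is generic if $\Pr[\langle u,s\rangle=0]=0$. We also require $q_\theta\ne q_{\theta'}$ almost everywhere whenever $\theta-\theta'$ is generic.*

Expectations in Sections 4 and 5 are under $q_0$. Integrating (4) gives $\mathbb Es=0$, and almost every $u$ is generic by Fubini's theorem.

A *leakage function* is a map $\mu:\mathcal K\to\mathbb R^D$ whose differences $\mu_a-\mu_b$, $a\ne b$, are generic. At signal level $t>0$, the class densities are $p_z=q_{t\mu_z}$. They satisfy the assumptions of Theorem 1. We use two kinds of family.

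*Additive log-concave noise.* Let $q_\theta(x)=e^{-V(x-\theta)}$, where $V$ is finite and convex and $s=\nabla V$ is square-integrable and almost surely nonzero. Up to scale, the trace is $\mu_z+\xi/t$ with $\xi\sim q_0$, so small $t$ means high noise. Equation (4) holds because $\nabla q_0$ is integrable. If $q_\theta=q_{\theta'}$ on a set of positive measure, convexity makes $V$ constant on segments of a positive-measure set of lines parallel to $\theta-\theta'$. That difference is then not generic.

*Gaussian templates.* On $\mathbb R^2$, let $q_0$ be standard normal, let $s(x,y)=(x,x^2-1,y^2-1)$, and let $q_\theta\propto e^{\langle\theta,s\rangle}q_0$. These are Gaussian densities with diagonal covariance. Every nonzero vector is generic, and the ratio of two distinct densities is the exponential of a nonconstant polynomial.

### 4.2 Expansion of the Key Scores

For generic $u$, define

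$$\alpha(u)=\Pr[\langle u,s\rangle>0],\qquad \omega(u)=\frac1{\alpha(u)(1-\alpha(u))},\qquad g(u)=\mathbb E\big[s\,\mathbf 1_{\langle u,s\rangle>0}\big].$$

Let $m(u)=\mathbb E\langle u,s\rangle_+$. This is a Lipschitz function on $\mathbb R^D$, and $m(u)=\langle u,g(u)\rangle>0$ for generic $u$. The field governing the attack is

$$J(u)=\omega(u)\,m(u)\,g(u),\qquad J(0)=0.$$

It is odd and homogeneous of degree one. By dominated convergence, it is continuous on the set of generic vectors. Cauchy–Schwarz and $\mathbb Es=0$ give $|g|^2\le L/\omega$, so

$$|J(u)|\le L|u|,\qquad\langle u,J(u)\rangle=\omega(u)m(u)^2>0.\tag{5}$$

**Theorem 2 (Key-score expansion).** *For a leakage function $\mu$, define the following sum over unordered pairs:*

$$\Lambda(k)=\frac1{M^2}\sum_{\{a,b\}}\big\langle\mu_{a\oplus k}-\mu_{b\oplus k},\,J(\mu_a-\mu_b)\big\rangle.\tag{6}$$

*There is a $Q\in[0,\Lambda(0)]$ such that, for every coupling rule and every $k$,*

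$$S(k)=-\log M+t^2\big(\Lambda(k)-Q/2\big)+o(t^2)\qquad(t\to0).$$

*Proof.* We first linearize the coupling rule. The derivative of $\Psi_a$ at $1/2$ is a linear form in the antisymmetric array $E=r-1/2$, invariant under permutations fixing $a$. Transposing $b,c\ne a$ shows that the coefficient of $E_{bc}$ is zero. The coefficients of the $E_{ac}$ are equal.

For $\pi_a=(1+\lambda_a)/M$ with $\sum_a\lambda_a=0$, the array $\pi_a/(\pi_a+\pi_c)$ has $E_{ac}=(\lambda_a-\lambda_c)/4+o(|\lambda|)$. Regularity therefore fixes the common coefficient:

$$M\Psi_a(\tfrac12+E)=1+\frac4M\sum_{c\ne a}E_{ac}+o(|E|).\tag{7}$$

Next, let $u=\mu_a-\mu_b$. By (4), $(p_a-p_b)/(tq_0)\to\langle u,s\rangle$ in $L^1(q_0)$. Since $u$ is generic, $\mathbf 1_{A_{ab}}\to\mathbf 1_{\langle u,s\rangle>0}$ in probability. Hence

$$p_a(A_{ab})-p_b(A_{ab})=t\,m(u)+o(t),\qquad p_a(A_{ab})+p_b(A_{ab})\to2\alpha(u).$$

Substitution in (2) gives, uniformly outside a null set,

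$$r_{ab}=\frac12+\frac t4\,j_{ab}+o(t),\qquad j_{ab}=\omega(u)m(u)\big(\mathbf 1_{A_{ab}}-\alpha(u)\big).$$

The array $j$ is antisymmetric and uniformly bounded. Moreover, $\mathbb E[s\,j_{ab}]\to J(u)$ and $\mathbb E j_{ab}^2\to\langle u,J(u)\rangle$.

Put $\lambda_a=M^{-1}\sum_{c\ne a}j_{ac}$. By (7), $M\bar\eta_a=1+t\lambda_a+o(t)$ uniformly, so the floor is inactive for small $t$. Consequently,

$$S(k)+\log M=\frac1M\sum_a\mathbb E\log(M\bar\eta_a)+\frac1M\sum_a\int\log(M\bar\eta_a)\,(p_{a\oplus k}-q_0).$$

Because $\sum_a(M\bar\eta_a-1)=0$ exactly, the first term is $-t^2Q/2+o(t^2)$, where $Q=\lim_{t\to0}M^{-1}\sum_a\mathbb E\lambda_a^2$. By (4), the second term is

$$\frac{t^2}{M^2}\sum_{a,c}\langle\mu_{a\oplus k},J(\mu_a-\mu_c)\rangle+o(t^2)=t^2\Lambda(k)+o(t^2).$$

Finally, antisymmetry gives $\sum_a\lambda_a^2=(2M)^{-1}\sum_{a\ne c}(\lambda_a-\lambda_c)j_{ac}$, while $\sum_{a\ne c}(\lambda_a-\lambda_c)^2=2M\sum_a\lambda_a^2$. Cauchy–Schwarz yields $\sum_a\lambda_a^2\le(2M)^{-1}\sum_{a\ne c}j_{ac}^2$. Taking expectations and limits proves $Q\le\Lambda(0)$. ∎

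**Corollary 1 (What always holds).** *For every leakage function and all small $t$, the limiting predictor has positive perceived information, and some wrong key scores strictly below the correct key.*

*Proof.* By (5), $\Lambda(0)>0$. The perceived information is $S(0)+\log M\ge t^2\Lambda(0)/2+o(t^2)$. Summing (6) over $k$ gives zero, so some $\Lambda(k)$ is negative. ∎

### 4.3 A Criterion for Soundness

Call a family *sound for $M$* if, for every leakage function, the correct key uniquely maximizes $S$ for all small $t$. Call $J$ *monotone* if

$$I(u,v)=\langle u-v,J(u)-J(v)\rangle\ge0\qquad\text{for all generic }u,v.$$

**Theorem 3 (Soundness criterion).** *A leakage family is sound for every $M$ if and only if $J$ is monotone. Moreover, suppose that some generic $u,v$ satisfy*

$$I(u,v)+L|u-v|^2<0.\tag{8}$$

*Then, for every $M$, there is a leakage function for which at least $M/2-1$ wrong keys score strictly above the correct key for all small $t$.*

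*Proof.* Using the involution $z\mapsto z\oplus k$, we can rewrite (6) as

$$\Lambda(0)-\Lambda(k)=\frac1{2M^2}\sum_{z,c}\big\langle\mu_z-\mu_{z\oplus k},\,J(\mu_z-\mu_c)-J(\mu_{z\oplus k}-\mu_c)\big\rangle.\tag{9}$$

Let $k\ne0$. The terms with $c\in\{z,z\oplus k\}$ are positive by (5). If $J$ is monotone, all other terms are nonnegative, and Theorem 2 gives soundness.

Conversely, suppose that $I(u,v)<0$ and fix $k\ne0$. Leakage functions are dense among all maps $\mathcal K\to\mathbb R^D$, so we may choose a sequence with $\mu_0\to u$, $\mu_k\to v$, and all other values tending to $0$. In (9), the terms with $z\notin\{0,k\}$ tend to zero. Continuity of $J$ and (5) give

$$\limsup M^2\big(\Lambda(0)-\Lambda(k)\big)\le(M-2)I(u,v)+2L|u-v|^2.$$

This is negative for large $M$. Fixing a sufficiently late member of the sequence and applying Theorem 2 disproves soundness.

For the last statement, let $H\subset\mathcal K$ be a subgroup of index two. Choose $\mu_0\to u$, $\mu_z\to v$ for $z\in H\setminus\{0\}$, and $\mu_z\to0$ for $z\notin H$. For $k\in H\setminus\{0\}$, only $z=0$ and $z=k$ contribute to (9) in the limit, and they contribute equally.

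Each $c\notin H$ contributes $I(u,v)+o(1)$. For $c\in H$, one argument of $J$ tends to zero and the other has norm tending to $|u-v|$, so the contribution is at most $L|u-v|^2+o(1)$. Thus

$$\limsup M^2\big(\Lambda(0)-\Lambda(k)\big)\le\frac M2\big(I(u,v)+L|u-v|^2\big)<0$$

for all these $k$. Again, fix a late member of the sequence. ∎

## 5 Sound and Unsound Leakage

### 5.1 Symmetric and Univariate Noise

**Corollary 2 (Sound families).** *If $\omega$ is constant, the family is sound for every $M$. This includes additive log-concave noise that is univariate or centrally symmetric.*

*Proof.* We have $\langle v,g(u)\rangle\le m(v)$. For constant $\omega$, it follows that $I(u,v)\ge\omega\,(m(u)-m(v))^2\ge0$. If $D=1$, then $\omega$ is constant because it is even and invariant under positive scaling. For symmetric noise, $s$ and $-s$ have the same law, so $\alpha\equiv1/2$. ∎

For Gaussian noise with a common covariance $\Sigma$, one obtains $J(u)=(2/\pi)\Sigma^{-1}u$. By (9), every margin is asymptotic to $2/\pi$ times the maximum-likelihood margin. This is the classical constant for hard decisions in Gaussian noise.

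### 5.2 Gaussian Templates and Skewed Noise

Failure occurs when $\omega$ changes quickly between nearby directions.

**Lemma 2 (Rapid variation).** *Let generic $u_i,v_i$ tend to a common limit $w$ with $m(w)>0$, and suppose that $\omega(u_i),\omega(v_i)$ are bounded. Put*

$$\chi_i=\omega(v_i)-\omega(u_i),\qquad\rho_i=|v_i-u_i|,\qquad b_i=\langle v_i-u_i,g(v_i)-g(u_i)\rangle.$$

*If $\chi_i\ne0$ and $\rho_i^2+b_i=o(\chi_i^2)$, then some generic pair satisfies (8).*

Note that $b_i\ge0$: it is the integral of $|\langle v_i-u_i,s\rangle|$ over the event that $\langle u_i,s\rangle$ and $\langle v_i,s\rangle$ have different signs.

*Proof.* We drop the index $i$. From (5) and the Lipschitz continuity of $m$,

$$\langle v,J(v)-J(u)\rangle=\chi\,m(v)^2+O(\rho).$$

Also,

$$I(u,v)=\omega(v)m(v)\,b+\big(\omega(v)m(v)-\omega(u)m(u)\big)\langle v-u,g(u)\rangle=O(b+|\chi|\rho+\rho^2),$$

which is $o(\chi^2)$. Let $v'=(1-\varepsilon\chi)v$ for a small fixed $\varepsilon>0$. Homogeneity of $J$ gives

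$$I(u,v')+L|u-v'|^2=-\varepsilon\chi^2m(w)^2+O(\varepsilon^2\chi^2)+o(\chi^2),$$

where the constant in the $O$-term does not depend on $\varepsilon$. Choose $\varepsilon$ small and then $i$ large. ∎

**Theorem 4 (Failure with two time samples).**

*(a) The Gaussian-template family satisfies (8).*

*(b) Consider additive noise on $\mathbb R^2$ with independent coordinates of density $\beta(1-\beta)e^{-\max\{\beta x,(\beta-1)x\}}$, where $0<\beta<1$. This family is sound for every $M$ if*

$$\beta\in\Big\{\frac{3-\sqrt5}2,\ \frac12,\ \frac{\sqrt5-1}2\Big\},$$

*and it satisfies (8) for every other $\beta$.*

*Proof.* (a) Take $u=(-2a,1,-1-a^2)$, so that $\langle u,s\rangle=(x-a)^2-(1+a^2)y^2$. As $a\to\infty$, we have $\alpha(u)\to\Pr[|y|<1]>1/2$. Fix $a>0$ with $\alpha(u)>1/2$, and let $v=u+(\rho,0,0)$ with $\rho\downarrow0$.

The event $\langle u,s\rangle>0$ is $\sqrt{1+a^2}\,|y|<|x-a|$. Replacing $u$ by $v$ changes the right-hand side by

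$$\zeta(x)=\sqrt{\big((x-a)^2+\rho x\big)_+}-|x-a|.$$

This has the sign of $x$ and satisfies

$$|\zeta(x)|\le\min\Big\{\frac{\rho|x|}{|x-a|},\ \sqrt{\rho|x|}\Big\}.$$

Given $x$, the two signs differ with probability at most $|\zeta(x)|$. Splitting the integral at $|x-a|=\sqrt\rho$ gives $b\le\rho\,\mathbb E|x\zeta(x)|=O(\rho^2\log(1/\rho))$.

The region $x<0$ lowers $\alpha$ by at most $\rho$, and the region $x>0$ can only raise it. On $[a+\sqrt\rho,a+1]$, we have $\rho x\le(a+1)(x-a)^2$, and hence

$$\zeta(x)\ge\frac{a\rho}{(1+\sqrt{a+2})(x-a)}.$$

The Gaussian density is bounded below on the bounded region involved. Integration gives $\alpha(v)-\alpha(u)\ge c\rho\log(1/\rho)$ for some $c>0$ and all small $\rho$. The function $1/(\alpha(1-\alpha))$ has positive derivative at $\alpha(u)$, so $\chi\ge c'\rho\log(1/\rho)$. Lemma 2 applies.

(b) The case $\beta=1/2$ follows from Corollary 2. By reflection, assume $\beta>1/2$. The coordinates of $s$ independently equal $\beta$ with probability $1-\beta$ and $\beta-1$ with probability $\beta$.

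The vector $w=(1-\beta,\beta)$ is orthogonal to the atom $(\beta,\beta-1)$. Its inner product is positive with $(\beta,\beta)$ and $(\beta-1,\beta)$, and negative with the remaining atom. Generic vectors approaching $w$ from the two sides therefore have $\alpha=1-\beta$ and $\alpha=1-\beta^2$. The corresponding values of $\omega$ differ unless $1-\beta^2=\beta$. When they differ, $\chi$ is a nonzero constant and $\rho,b\to0$, so Lemma 2 applies.

Suppose finally that $1-\beta^2=\beta$, and let $u$ be generic. Replacing $u$ by $-u$ if necessary, assume $u_1+u_2>0$. Then $u$ is positive on $(\beta,\beta)$ and negative on $(\beta-1,\beta-1)$. The two mixed atoms sum to $(2\beta-1)(1,1)$, so $u$ is positive on at least one of them. Hence $\alpha(u)\in\{1-\beta,\beta\}$, and $\omega$ is constant. Corollary 2 applies. ∎

For AES, Theorems 1, 3, and 4 give Gaussian templates on two time samples for which $\Pr[R\ge128]\to1$ as $N_p,N_a\to\infty$. The same conclusion holds for Laplace noise with arbitrarily small nonzero skew.

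### 5.3 All Attainable Rankings

We now show that Corollary 1 is the only restriction on the ranking. The statement resembles McGarvey's theorem that every tournament is a majority relation [18]. Here, however, all pairwise comparisons must arise from one family of trace distributions.

**Theorem 5 (Classification of rankings).** *There is an additive log-concave noise on $\mathbb R^{n+1}$, with independent coordinates, that has the following property. A strict ordering of $\mathcal K$ is the ordering of the scores $S(k)$, for some leakage function and all small $t$, if and only if the correct key is not last.*

*Proof.* Necessity is Corollary 1. For sufficiency, we make $n$ pairs of classes dominate (6) and prescribe their contributions.

*The noise.* Let coordinate $0$ be standard normal. Let coordinates $1,\dots,n$ have density

$$(1-\varepsilon)\exp\big(-\max\{-x,(1-\varepsilon)x/\varepsilon\}\big).$$

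For $j\ge1$, the score $s_j$ equals $-1$ with probability $1-\varepsilon$ and $(1-\varepsilon)/\varepsilon$ otherwise. A nonzero $u$ supported on a single coordinate $j\ge1$ is generic, and direct calculation gives

$$J(u)=\frac{1-\varepsilon}{\varepsilon}\,u.\tag{10}$$

Every $u$ with $u_0\ne0$ is also generic. For such a fixed $u$, as $\varepsilon\to0$,

$$\alpha(u)\to\Pr\Big[u_0s_0>\sum_{j\ge1}u_j\Big]\in(0,1).$$

Since $\mathbb E|s_j|\le2$, it follows that $J(u)=O(1)$.

*The target scores.* Given the ordering, choose $F:\mathcal K\to\mathbb R$ strictly decreasing along it, positive at every key but the last, and with $\sum_kF(k)=0$. Then $F(0)>0$. Let $e_1,\dots,e_n$ be the standard basis of $\mathcal K$. We claim that

$$F=\sum_{j=1}^nF_j,\qquad F_j(k\oplus e_j)=-F_j(k),\qquad F_j(0)=F(0)/n.\tag{11}$$

Indeed, the Walsh expansion of $F$ has no constant term. Assigning each character to one coordinate on which it depends gives functions $G_j$ with the first two properties. Then

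$$F_j(k)=G_j(k)+\big(F(0)/n-G_j(0)\big)(-1)^{k_1+\dots+k_n}$$

has all three, because the added coefficients sum to zero.

*The leakage function.* Choose pairwise disjoint edges $\{a_j,b_j\}$ of the hypercube with $b_j=a_j\oplus e_j$, and call them marked. A greedy choice works: each direction has $2^{n-1}$ disjoint edges, and at most $2(n-1)<2^{n-1}$ vertices have already been used.

Let coordinate $0$ of $\mu$ agree on the endpoints of each marked edge and differ on every other pair. For $j\ge1$, choose the coordinate $\mu^j$ so that

$$\mu^j_{a_j\oplus k}-\mu^j_{b_j\oplus k}=\frac{F_j(k)}{\sqrt{F_j(0)}}\quad(k\in\mathcal K),\qquad\mu^j_{a_i}=\mu^j_{b_i}\quad(i\ne j).$$

By (11), these equations prescribe one difference on each edge of direction $j$ and on one edge of every other direction. Those edges form a forest, since a hypercube cycle uses each direction an even number of times and the edges of direction $j$ are disjoint. The equations therefore have a solution.

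For the $j$th marked pair, $\mu_{a_j}-\mu_{b_j}$ is supported on coordinate $j$, where it equals $\sqrt{F_j(0)}$. Every unmarked pair differs in coordinate $0$. Thus $\mu$ is a leakage function for every $\varepsilon$, and it does not depend on $\varepsilon$. Equations (6) and (10) give

$$\lim_{\varepsilon\to0}\varepsilon M^2\Lambda(k)=\sum_{j=1}^n\frac{F_j(k)}{\sqrt{F_j(0)}}\sqrt{F_j(0)}=F(k).$$

For small $\varepsilon$, $\Lambda$ has the prescribed ordering. There are finitely many orderings, so one $\varepsilon$ serves for all of them. Theorem 2 completes the proof. ∎

By Theorem 1, every integer from 1 to 255 is the limit of the GE of an attack on an AES key byte with nine time samples. In each case, the limiting pairwise classifiers are calibrated and Bayes-optimal, and the perceived information is positive.

## 6 A PAC Guarantee without Calibration

The trained machines retain enough information to recover the key. Let $h_{ab}$ be $\widehat f_{ab}$ clipped to $[-1,1]$, with $h_{ba}=-h_{ab}$ and $h_{aa}=0$. Replace the class score $\psi_\tau(\widehat\eta_a)$ by

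$$W_a(x)=\frac1{M-1}\sum_ch_{ac}(x).$$

This voting score is a form of loss-based decoding [19]. Let $\mathcal E_{ab}$ be the excess hinge risk of $\widehat f_{ab}$, let $\bar{\mathcal E}$ be its average over all pairs, and put $T_k=M^{-1}\sum_z\mathrm{TV}(p_z,p_{z\oplus k})$. Key $k$ is statistically distinguishable from the correct key exactly when $T_k>0$.

**Theorem 6 (Hinge-risk transfer to key rank).** *For arbitrary class densities, conditionally on the trained machines, the voting attack satisfies*

$$\Pr[R>1]\le\mathrm{GE}-1\le\sum_{k\ne0}\exp\left(-\frac{N_a}2\Big(\frac{T_k}{M-1}-\bar{\mathcal E}\Big)_+^2\right).$$

*Proof.* Clipping does not increase the hinge risk, and $\mathcal R(f)=1-\frac12\int f(p_a-p_c)$ for the pair $\{a,c\}$ when $|f|\le1$. Therefore

$$\int h_{ac}(p_a-p_c)\ge2\,\mathrm{TV}(p_a,p_c)-2\mathcal E_{ac},$$

whereas no function bounded by one has integral above $2\,\mathrm{TV}(p_a,p_c)$. For distinct $a,b,c$, this gives

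$$\int(p_a-p_b)(h_{ac}-h_{bc})=\int(p_a-p_c)(h_{ac}-h_{bc})+\int(p_b-p_c)(h_{bc}-h_{ac})\ge-2\mathcal E_{ac}-2\mathcal E_{bc}.$$

The terms $c=a$ and $c=b$ together contribute at least $4\,\mathrm{TV}(p_a,p_b)-4\mathcal E_{ab}$. Summing over $c$, the expected margin against $k$ is

$$\Delta_k=\frac1{2M}\sum_z\int(p_z-p_{z\oplus k})(W_z-W_{z\oplus k})\ge2\Big(\frac{T_k}{M-1}-\bar{\mathcal E}\Big).$$

The per-trace score differences lie in $[-2,2]$. When $\Delta_k>0$, Hoeffding's inequality bounds the probability that $k$ reaches the correct-key score by $e^{-N_a\Delta_k^2/8}$. Summing over the wrong keys proves the result. ∎

Under the assumptions of Section 3, $T=\min_{k\ne0}T_k$ is positive, and (3) gives $\bar{\mathcal E}\to0$ in probability. Once $\bar{\mathcal E}\le T/(2(M-1))$, the budget

$$N_a\ge\frac{8(M-1)^2}{T^2}\log\frac{M-1}{\delta}$$

ensures exact recovery with probability at least $1-\delta$. In particular, voting recovers the key in every example of Section 5. We have not optimized the dependence on $M$.

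## 7 Discussion

### 7.1 Why Calibration Changes the Ranking

A hard decision between $a$ and $c$ maximizes a linear functional of $p_a-p_c$. This optimality prevents comparisons with a third class $c$ from favoring an exchange of $a$ and $b$, as the proof of Theorem 6 shows. Calibration rescales each decision, and an uneven split of the traces receives the extra weight $\omega$. The weight is correct for the binary problem in which it is fitted. A wrong key, however, evaluates that machine on traces from other classes, which played no part in the fit.

### 7.2 Relation to the Existing Guarantees

The conditional bounds of [8] are consistent with these results. In our counterexamples, some learned margins converge to negative numbers, so no valid certificate of exact recovery can become available as the budgets grow. The approximation and algorithmic terms in that analysis can therefore decide the outcome of the attack. Neither a different smooth coupling rule nor a check that the perceived information is positive removes the problem.

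### 7.3 Scope of the Results

The negative results fix a small signal level and then let the sample sizes grow. They do not estimate how much profiling is needed before the limit becomes visible, and we report no experiments or claims about ASCAD. The leakage functions are worst-case constructions. In particular, Theorem 4(a) relies on a logarithmic divergence, and its effect may be numerically very small.

Theorem 1 excludes classes with identical distributions, as arise under exact Hamming-weight leakage with 256 labels. Corollary 2 concerns high noise only. Whether the calibrated attack is sound for common-covariance Gaussian noise at every signal level remains open.

## References

1. Standaert, F.X., Malkin, T.G., Yung, M.: A unified framework for the analysis of side-channel key recovery attacks. In: EUROCRYPT (2009)
2. Heuser, A., Zohner, M.: Intelligent machine homicide: Breaking cryptographic devices using support vector machines. In: COSADE (2012)
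3. Bartkewitz, T., Lemke-Rust, K.: Efficient template attacks based on probabilistic multi-class support vector machines. In: CARDIS (2012)
4. Chang, C.C., Lin, C.J.: LIBSVM: A library for support vector machines. ACM Transactions on Intelligent Systems and Technology **2**(3) (2011)
5. Platt, J.: Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. In: Advances in Large Margin Classifiers (1999)
6. Hastie, T., Tibshirani, R.: Classification by pairwise coupling. Annals of Statistics **26**(2) (1998)
7. Wu, T.F., Lin, C.J., Weng, R.C.: Probability estimates for multi-class classification by pairwise coupling. Journal of Machine Learning Research **5** (2004)
8. Nouraniboosjin, S., Ganji, F.: How many traces suffice? PAC guarantees for profiled and non-profiled side-channel analysis. Preprint
9. Lin, Y.: Support vector machines and the Bayes rule in classification. Data Mining and Knowledge Discovery **6** (2002)
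10. Zhang, T.: Statistical behavior and consistency of classification methods based on convex risk minimization. Annals of Statistics **32**(1) (2004)
11. Leathart, T., Frank, E., Pfahringer, B., Holmes, G.: On the calibration of nested dichotomies for large multiclass tasks. arXiv:1809.02744 (2018)
12. Ito, A., Ueno, R., Homma, N.: Perceived information revisited: New metrics to evaluate success rate of side-channel attacks. IACR Transactions on Cryptographic Hardware and Embedded Systems **2022**(4) (2022)
13. Renauld, M., Standaert, F.X., Veyrat-Charvillon, N., Kamel, D., Flandre, D.: A formal study of power variability issues and side-channel attacks for nanoscale devices. In: EUROCRYPT (2011)
14. Šuch, O., Tarábek, P., Bachratá, K., Tinajová, A.: Pairwise coupling of convolutional neural networks for better explicability of classification systems. arXiv:1911.03645 (2019)
15. Steinwart, I., Christmann, A.: Support Vector Machines. Springer (2008)
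16. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
17. Andersen, P.K., Gill, R.D.: Cox's regression model for counting processes: A large sample study. Annals of Statistics **10**(4) (1982)
18. McGarvey, D.C.: A theorem on the construction of voting paradoxes. Econometrica **21**(4) (1953)
19. Allwein, E.L., Schapire, R.E., Singer, Y.: Reducing multiclass to binary: A unifying approach for margin classifiers. Journal of Machine Learning Research **1** (2000)

**Table 1:** Limiting correct-key rank for an AES key byte under weak leakage.

| Leakage family | Time samples | Calibrated and coupled SVC | Voting |
|---|---|---|---|
| Univariate log-concave noise | 1 | Always 1 | 1 |
| Symmetric log-concave noise | Any | Always 1 | 1 |
| Gaussian templates with class-dependent variances | 2 | Can be at least 128 | 1 |
| Asymmetric Laplace noise, all but three values of $\beta$ | 2 | Can be at least 128 | 1 |
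| The noise of Theorem 5 | 9 | Can be any of $1,\dots,255$ | 1 |
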